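# Which Fairness Criteria Are Safe in Virtual Power Plants? A Classification of Monotone Parity Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator can require a virtual power plant aggregator to narrow the spread of some score across its consumers, such as price, energy share, or utility. Earlier work evaluates these criteria one at a time. We study all scores that depend only on a consumer's own type and price, vanish at price zero, and increase smoothly with the price. Costs range over a rich class of convex functions, which may be an arbitrarily small neighborhood of the quadratic costs.

We prove a dichotomy. Either the score is consistent with the utility ranking at all interior profit-maximizing prices, or there is a two-consumer market in which enforcing it lowers profit, social welfare, and the worse-off consumer's utility at every fairness level. At small levels, she loses more than the other consumer gains.

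For interior outcomes, in which no consumer is at zero or full capacity, two characterizations follow. No criterion that ever binds can guarantee that social welfare, total utility, or Nash welfare will not fall. The minimum utility can be guaranteed, and among scores computed from realized outcomes only increasing functions of utility do so. Finally, for smooth costs near the quadratic ones with zero initial marginal cost, we construct a criterion that never lowers social welfare or total utility at an interior outcome when the aggregator has no quota.

## 1. Introduction

A virtual power plant (VPP) buys energy from households at incentive prices and resells it upstream, subject to a quota. Households differ in their costs, so profit-maximizing prices treat them unequally. A natural remedy is a parity rule: choose a measure of how each household is treated, and limit the spread of that measure.

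Chen, Kim, Elmachtoub, and Xu (2026) analyze three such rules for two consumers with quadratic costs. Energy fairness can lower every aggregate measure they consider. Price fairness never helps the less flexible consumer. Utility fairness protects her but never raises social welfare. Their analysis leaves open whether a fourth score, perhaps one using income or the whole cost curve, would avoid these defects. We therefore ask: *among all scores that a regulator might equalize, which ones come with a guarantee, and what can be guaranteed?*

### 1.1 Summary of Main Contributions and Implications

We keep the Stackelberg model, linear resale revenue, and fairness level $\alpha$ of Chen et al. (2026). A *metric* assigns each consumer a score that starts at zero and increases smoothly with her price. The score may depend arbitrarily, even discontinuously, on her cost function, capacity, and personal features. It may not depend on the wholesale price, the quota, or the other consumers.

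A metric is *safe* for a performance measure if enforcing it never lowers that measure when outcomes are interior. The first three results hold on every rich class of costs (Assumption 1).

- **Dichotomy (Theorem 1).** Either a metric is a function of utility and the aggregator's marginal expenditure, nondecreasing in utility, or it is regressive in some two-consumer market. In that market it harms the worse-off consumer and social welfare at every $\alpha>0$.
- **Protection of the worst-off (Theorem 2).** We characterize the metrics that are safe for minimum utility, for any number of consumers. Among metrics computed from realized outcomes, only utility and its increasing transformations qualify.
- **Impossibility (Theorem 3).** Every metric that binds at some interior profit-only outcome has a two-consumer market in which profit and social welfare fall at every $\alpha>0$. Total utility and Nash welfare also fall there for all small $\alpha>0$.
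- **Role of the quota (Theorem 4).** On one rich class, social welfare has a nontrivial safe metric when total energy is held fixed, and another when there is no quota. By Theorem 3, no nontrivial metric is safe for all quotas.

Within this model, the results have three implications.

1. **Parity can guarantee a floor but not an aggregate.** The case for utility fairness is that it protects the worst-off consumer.
2. **Additional features do not help.** A score that responds to income, holding utility and marginal expenditure fixed, is regressive in some market.
3. **Moderation is not a safeguard.** No choice of $\alpha>0$ avoids the social welfare loss in the markets we construct.

The negative results establish that harmful markets exist. They do not measure the size or frequency of the harm.

### 1.2 Related Literature

**Fairness in pricing and VPP operations.** Cohen, Elmachtoub, and Lei (2022) develop the $\alpha$-fairness framework for pricing that Chen et al. (2026) adapt to VPPs. Kallus and Zhou (2021), Strack and Yang (2025), and Elmachtoub, Kim, and Tan (2026) study further specific criteria. Chen and Xu (2026) add participation dynamics. The impossibility theorems of Cohen et al. and Chen et al. say that several named criteria cannot hold together. Ours concerns the welfare effect of each single criterion in an infinite-dimensional family.

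**Price discrimination.** The welfare effects of uniform pricing are studied by Robinson (1933), Varian (1985), and Aguirre, Cowan, and Vickers (2010). Farboodi, Haghpanah, and Shourideh (2025) characterize when finer segmentation is always good or always bad. This literature fixes the instrument and finds conditions on demand, whereas we vary the instrument. Test (S) in Lemma 3 is the first-order comparison of Aguirre et al., written in units of an arbitrary score. The price fairness statement in Theorem 4(a) is the classical misallocation argument.

**Harmful fairness.** Hu and Chen (2020) show that tighter fairness constraints in classification can harm both groups. The closest earlier result is that of Ben-Porat, Sandomirskiy, and Tennenholtz (2021). In a lending model, they show that equalizing a proxy helps the disadvantaged group when the proxy identifies that group correctly, and they note a weak converse. Lemma 1(b) and Theorem 2 are pricing counterparts of this idea. Their result leaves open whether a proxy that misranks consumers could still reliably raise aggregate welfare. Theorems 1 and 3 exclude this in our model. The message resembles that of Kaplow and Shavell (2001) on non-welfarist policy assessment, although they study social rankings rather than constraints on a firm.

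## 2. Framework and Preliminaries

### 2.1 Consumer and Aggregator Models

A cost function $C\in C^\infty([0,\infty))$ is *regular* if $C(0)=0$, $C'(0)\ge0$, $C'(D)\to\infty$ as $D\to\infty$, and both $C''$ and $2C''+DC'''$ are positive for $D>0$.

**Assumption 1 (Rich class).** Costs belong to a set $\mathcal C$ of regular functions with three properties.

- **(R1)** $\mathcal C$ is convex and contains a cost with $C'(0)=0$.
- **(R2)** If $C\in\mathcal C$ and $s>0$, then the rescaled cost $sC(\cdot/s)$ is in $\mathcal C$.
- **(R3)** If $C\in\mathcal C$ and $g_1,\dots,g_k$ are smooth with compact support in $(0,\infty)$, then $C+\sum_jt_jg_j\in\mathcal C$ for all sufficiently small $t\in\mathbb R^k$.

The class of all regular costs is rich. So is, for every $\kappa>0$,
$$\mathcal Q_\kappa=\{C\text{ regular}:\ |DC'''|<\kappa C''\text{ and }|D^2C''''|<\kappa C''\text{ for all }D>0\},$$
and so is its subclass $\mathcal Q^0_\kappa$ defined by $C'(0)=0$. Every $\mathcal Q_\kappa$ contains the quadratic costs of Chen et al. (2026).

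A *type* is any triple $\theta=(C,\bar D,x)$ consisting of a cost $C\in\mathcal C$, a capacity $\bar D>0$, and a feature $x$ from an arbitrary nonempty set. At price $p\ge0$, the consumer provides the energy $D\in[0,\bar D]$ that maximizes her utility $U=pD-C(D)$. She is *interior* if $0<D<\bar D$. In that case
$$p=C'(D),\qquad h:=DC''(D)=\frac{dU}{dD},\qquad \varphi:=p+h=\frac{d(pD)}{dD}.$$

The quantity $\varphi$ is the aggregator's *marginal expenditure*. It increases strictly with $D$, so we use it as a parameter and write $p_\theta(\varphi)$, $U_\theta(\varphi)$, and so on. Dots denote derivatives in $\varphi$. With $\rho:=C''/(2C''+DC''')>0$,
$$\dot p=\rho,\qquad \dot U=D\rho,\qquad \dot D=D\rho/h. \tag{1}$$

A *market* consists of $N\ge2$ consumers, a wholesale price $\pi>0$, and a quota $D_{\mathrm s}\in(0,\infty]$. The profit-only problem is
$$\max_{p\ge0}\ \Pi=\sum_i(\pi-p_i)D_i\quad\text{s.t.}\quad\sum_iD_i\le D_{\mathrm s}. \tag{2}$$

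Throughout, we consider only markets in which every consumer is interior at the solution of (2). Stars denote this solution. It is unique by strict concavity in the energies, and it satisfies $\varphi_i^*=\lambda$ for a common $\lambda\le\pi$.

### 2.2 Fairness Metrics

A *metric* assigns to each type a continuous nondecreasing score $M_\theta:[0,\infty)\to\mathbb R$ with $M_\theta(0)=0$. The score must be continuously differentiable, with positive derivative, at the prices where $\theta$ is interior. Nothing is assumed about its dependence on $\theta$. Examples are price $p$, energy share $D/\bar D$, and utility $U$. We write $m_\theta(\varphi)=M_\theta(p_\theta(\varphi))$.

Let $\Delta=\max_iM_i^*-\min_iM_i^*$. For $\alpha\in(0,1]$, an *$\alpha$-fair outcome* is any solution of (2) under the additional constraint
$$\max_iM_i(p_i)-\min_iM_i(p_i)\le(1-\alpha)\Delta. \tag{3}$$
One exists, because zero prices are feasible and profit tends to $-\infty$ as any price grows. If $\Delta>0$, its profit is strictly below $\Pi^*$.

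A metric is *vacuous* if $\Delta=0$ in every market. An example is the score $p+h$, which the aggregator equalizes voluntarily.

### 2.3 Performance Measures

We consider total utility $\sum_iU_i$, consumer Nash welfare $W_{\rm CNW}=\sum_i\log U_i$, social welfare $W_{\rm SW}=\Pi+\sum_iU_i$, and minimum utility $\min_iU_i$.

A metric is *safe* for a measure if, in every market and for every $\alpha$, the measure at each interior $\alpha$-fair outcome is at least its profit-only value. Restricting to interior outcomes makes safety easier to achieve. In particular, our negative results do not rely on excluding any consumer.

## 3. Theoretical Analysis

Fix a rich class $\mathcal C$. The Appendix contains all proofs.

### 3.1 A Dichotomy for Fairness Metrics

Call a two-consumer market with $U_A^*<U_B^*$ *regressive* for a metric if the following hold.

1. For every $\alpha\in(0,1]$, each $\alpha$-fair outcome strictly lowers $U_A$, $\Pi$, and $W_{\rm SW}$.
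2. For all sufficiently small $\alpha>0$, each $\alpha$-fair outcome is interior and satisfies $U_A^*-U_A>U_B-U_B^*\ge0$.

Call a metric *utility-based* if there is a continuous function $F:(0,\infty)^2\to\mathbb R$, nondecreasing in its second argument, such that
$$m_\theta(\varphi)=F\big(\varphi,U_\theta(\varphi)\big)\quad\text{whenever }\theta\text{ is interior at }\varphi.$$
Profit-only prices equalize $\varphi$. At those prices, a utility-based metric therefore never scores a worse-off consumer above a better-off one.

**Theorem 1 (Dichotomy).** *Every metric on a rich class is either utility-based or has a regressive market, and not both.*

For example, take $C_A=D^2$, $C_B=2D+D^2/8$, capacities $2$ and $13$, $\pi=4$, and $D_{\mathrm s}=5$. The profit-only utilities are $(1,2)$. Perfect energy fairness changes them to $(4/9,169/72)$, so $A$ loses $40/72$ while $B$ gains $25/72$. Theorem 1 says that a failure of this kind occurs for every score that is not utility-based.

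The proof uses two conflicting requirements. Under a tight quota, parity moves energy between consumers. Avoiding regressive moves forces the score to be a function of $(\varphi,p,U)$. Without a quota, the aggregator also chooses where the scores meet, and this choice depends on their slopes. Any dependence on $p$ then produces a regressive market, because $\rho$ can vary while $(\varphi,p,U)$ stays fixed.

### 3.2 Protecting the Worst-Off Consumer

Call a metric *outcome-based* if an interior consumer's score is a function of $(p,D,U,\bar D,x)$. Such a metric uses the realized transaction but not the slope of the consumer's response. Energy, price, and utility fairness are all outcome-based.

**Theorem 2 (Minimum Utility).** *On a rich class:*

*(a) A metric is safe for minimum utility if and only if it is utility-based with $F$ nondecreasing in both arguments.*

*(b) An outcome-based metric is safe for minimum utility if and only if, for interior consumers, it equals $f(U)$ for one strictly increasing function $f$.*

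*(c) For $M=U$, the guarantee also holds at $\alpha$-fair outcomes that are not interior.*

In the stylized model of Chen et al. (2026), the less flexible consumer is the one with lower utility. The protection they observe under utility fairness thus extends to any number of consumers and all regular costs. Among outcome-based metrics, it also characterizes utility fairness up to the scale on which utility is measured.

### 3.3 Impossibility of Aggregate Guarantees

**Theorem 3 (No Safe Criterion).** *Let $M$ be a non-vacuous metric on a rich class. Let $f_1,\dots,f_k$ be concave $C^1$ functions on $(0,\infty)$ with positive derivatives. There is a two-consumer market in which:*

*(a) for every $\alpha\in(0,1]$, each $\alpha$-fair outcome strictly lowers profit and social welfare;*

*(b) for all sufficiently small $\alpha>0$, each $\alpha$-fair outcome is interior and strictly lowers $\sum_if_j(U_i)$ for every $j$.*

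*In particular, a metric is safe for any one of social welfare, total utility, and Nash welfare if and only if it is vacuous.*

### 3.4 Safe Criteria When the Role of the Quota Is Known

**Theorem 4 (Restricted Markets).** *The following hold for every $N$, every $\alpha\in(0,1]$, and every interior $\alpha$-fair outcome.*

*(a) Suppose total energy equals its profit-only value, as it does when the quota binds at both outcomes. Then price fairness lowers neither social welfare nor total utility. On $\mathcal Q_{1/2}$, the metric $U/h$ does not lower Nash welfare.*

*(b) Suppose $\mathcal C=\mathcal Q^0_{1/2}$ and $D_{\mathrm s}=\infty$. The metric*
$$m_\theta(\varphi)=\int_0^{\varphi}\frac{s^4}{h_\theta(s)}\,ds, \tag{4}$$
*held constant once capacity is reached, is not vacuous. It strictly raises social welfare and total utility whenever $\Delta>0$.*

The metric (4) uses neither the wholesale price nor the composition of the population. On $\mathcal Q^0_{1/2}$, the impossibility for social welfare therefore comes from requiring one rule to work for every quota.

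Richness cannot be dropped from Theorem 3. Suppose every cost is exactly quadratic, $C_i=a_iD^2/2+c_iD$, and let $T=\sum_i(\pi-c_i)/(2a_i)$. Along a common shift of all prices, profit has derivative $2(T-\sum_iD_i)$. Every interior optimum, with or without price fairness, therefore has total energy $\min(T,D_{\mathrm s})$, as in Robinson (1933). By part (a), price fairness is then safe for social welfare. Theorem 3 shows that this guarantee is lost on $\mathcal Q_\kappa$ for every $\kappa>0$, and that no non-vacuous metric restores it.

## 4. Conclusion

On rich cost classes and at interior outcomes, a non-vacuous monotone parity rule can guarantee the minimum utility, but not social welfare, total utility, or Nash welfare. Among outcome-based metrics, the first guarantee singles out utility fairness. Aggregate guarantees return under the restrictions of Theorem 4.

Scores that depend on the whole population, and one-sided rules such as price floors, lie outside our classification. It also remains open how large the unavoidable loss must be for a metric that redistributes a prescribed amount.

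## Appendix. Proofs

Write $\delta D_i=D_i-D_i^*$. Call consumer $i$ a *winner* if $p_i>p_i^*$ and a *loser* if $p_i<p_i^*$.

### A.1 Preliminary Lemmas

**Lemma 1 (Order of Scores).** *At an interior $\alpha$-fair outcome:*

*(a) $M_i\le M_j$ for every winner $i$ and loser $j$;*

*(b) $\min_iM_i\ge\min_iM_i^*$.*

*Proof.* (a) We have $\varphi_i>\lambda>\varphi_j$. If $M_i>M_j$, move a little energy from $i$ to $j$. The two scores approach each other and total energy is unchanged, so the move is feasible. Profit rises at rate $\varphi_i-\varphi_j>0$, a contradiction.

(b) Suppose $\ell=\min_iM_i<\min_iM_i^*$. Every consumer with score $\ell$ is a loser. A winner would have a score above $\ell$, so by (a) there are no winners. Raise all scores equal to $\ell$ by the same small amount. The spread does not grow, and total energy stays below its profit-only value. Profit rises because these consumers have $\varphi_j<\lambda\le\pi$, a contradiction. ∎

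Suppose types $A$ and $B$ are interior at $\varphi=\pi$. Call the quota *tight* if $D_{\mathrm s}=D_A(\pi)+D_B(\pi)$. With a tight or infinite quota, $\lambda=\pi$.

**Lemma 2 (Two Consumers).** *Suppose the quota is tight or infinite and $a:=m_A(\pi)>b:=m_B(\pi)$. Every $\alpha$-fair outcome satisfies $p_A\le p_A^*$ and $p_B\ge p_B^*$, and both scores lie in $[b-\Delta,a+\Delta]$. If the quota is tight, then $\delta D_A<0$ and $0\le\delta D_B\le-\delta D_A$.*

*Proof.* The profit earned from consumer $i$ is zero on $[0,C_i'(0)]$, strictly increasing from there to $p_i^*$, and strictly decreasing afterward. Let $w=(1-\alpha)\Delta$, so $w<a-b$.

If $p_B<p_B^*$, then $M_A(p_A)<b+w<a$. Choose $q\in(p_A,p_A^*)$ with $M_A(q)=b+w$. The prices $(q,p_B^*)$ are feasible and strictly more profitable.

If $p_A>p_A^*$, then $M_B(p_B)>a-w>b$. Choose $q\in(p_B^*,p_B)$ with $M_B(q)=a-w$. The prices $(p_A^*,q)$ are feasible and strictly more profitable.

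Hence $M_A\le a$ and $M_B\ge b$, and (3) gives the bounds on the scores. With a tight quota, $p_A=p_A^*$ would force $M_B>b$ and violate the quota. So $\delta D_A<0$, and the quota gives $\delta D_B\le-\delta D_A$. ∎

**Lemma 3 (Two Tests).** *Let $A$ and $B$ be interior at $\varphi_0$, with $U_A(\varphi_0)<U_B(\varphi_0)$. The metric has a regressive market if either of the following holds at $\varphi_0$:*

*(Q) $p_A<p_B$ and $m_A>m_B$;*

*(S) $m_A=m_B$, $\dot m_A>\dot m_B$, and $h_A\dot m_A>h_B\dot m_B$.*

*Proof.* **Case (Q).** Take $\pi=\varphi_0$ and a tight quota. Then $h_A^*>h_B^*$, and $A$ is a loser by Lemma 2. Social welfare equals $\sum_i(\pi D_i-C_i(D_i))$, which is concave with gradient $(h_A^*,h_B^*)$ at $D^*$. For every $\alpha$, therefore,
$$W_{\rm SW}-W_{\rm SW}^*\le h_A^*\delta D_A+h_B^*\delta D_B\le(h_A^*-h_B^*)\,\delta D_A<0.$$

Lowering only $A$'s score by $\alpha\Delta$ is feasible, and the profit it loses tends to zero as $\alpha\to0$. Each consumer's profit is single-peaked, so all $\alpha$-fair prices converge to $p^*$. For small $\alpha$, the outcomes are thus interior. Since $dU=h\,dD$, consumer $A$ loses $(h_A^*+o(1))|\delta D_A|$, while $B$ gains at most $(h_B^*+o(1))|\delta D_A|$.

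**Case (S).** Take $D_{\mathrm s}=\infty$ and let $\pi\downarrow\varphi_0$. Then $m_A(\pi)-m_B(\pi)$ is positive and tends to zero. By Lemma 2, all $\alpha$-fair outcomes are eventually interior, with $\varphi_A\le\pi\le\varphi_B$. Both $\varphi_A$ and $\varphi_B$ tend to $\varphi_0$, uniformly in $\alpha$.

Adding the same small amount, of either sign, to both scores preserves (3). Optimality therefore gives
$$(\pi-\varphi_A)\frac{\dot D_A(\varphi_A)}{\dot m_A(\varphi_A)}=(\varphi_B-\pi)\frac{\dot D_B(\varphi_B)}{\dot m_B(\varphi_B)}=:\eta.$$
Here $\eta>0$, because the profit-only outcome is infeasible. Integrating $\dot U=h\dot D$ yields, uniformly in $\alpha$,
$$U_A^*-U_A=\eta\big[(h_A\dot m_A)(\varphi_0)+o(1)\big],\qquad U_B-U_B^*=\eta\big[(h_B\dot m_B)(\varphi_0)+o(1)\big].$$
For $\pi$ close to $\varphi_0$, the loss exceeds the gain at every $\alpha$. Profit also falls, so social welfare falls. ∎

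**Lemma 4 (Local Family).** *Let $\theta_0$ be interior at $\varphi_0$, and let $v_0=(p_0,U_0,D_0,\rho_0)$ be its values there. For $v=(p,U,D,\rho)$ near $v_0$, there are types $\theta(v)$, interior on a common neighborhood of $\varphi_0$, whose values at $\varphi_0$ are $v$. The functions $p_{\theta(v)}(\varphi)$ and $U_{\theta(v)}(\varphi)$ are jointly smooth in $(\varphi,v)$.*

*Proof.* The requirement prescribes four values at the point $D$:
$$C=pD-U,\qquad C'=p,\qquad C''=\frac{\varphi_0-p}{D},\qquad C'''=\frac{C''}{D}\Big(\frac1\rho-2\Big).$$
Let $C_0$ be the cost of $\theta_0$. Let $q_v$ be the polynomial of degree at most three for which $C_0+q_v$ has these values. Its coefficients are smooth in $v$ and vanish at $v_0$.

Let $\chi$ be smooth, compactly supported in $(0,\infty)$, and equal to one near $D_0$. By (R3), $C_0+\chi q_v\in\mathcal C$ for $v$ near $v_0$. Give this cost the capacity and feature of $\theta_0$. Joint smoothness follows from the implicit function theorem. ∎

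### A.2 Proof of Theorem 1

Suppose the metric is utility-based and $U_A^*<U_B^*$. Then $M_A^*\le M_B^*$, so by Lemma 1(b), $A$ is not a loser at any interior outcome. Hence no market is regressive.

Conversely, suppose no market is regressive. By test (Q), any two types that are interior at the same $\varphi$ satisfy
$$p_A<p_B\ \text{ and }\ U_A<U_B\quad\Longrightarrow\quad m_A\le m_B. \tag{5}$$

Call $z=(\varphi,p_\theta(\varphi),U_\theta(\varphi))$ a *state*, and let $\Omega$ be the set of states of interior types. Fix a type $\theta_0$ with state $z_0=(\varphi_0,p_0,U_0)$, and take the family of Lemma 4. For fixed $(D,\rho)$ near $(D_0,\rho_0)$, define
$$\Psi_{D,\rho}(\varphi,p,U)=\big(\varphi,\ p_{\theta(p,U,D,\rho)}(\varphi),\ U_{\theta(p,U,D,\rho)}(\varphi)\big).$$
This map preserves $\varphi$ and is the identity on the plane $\varphi=\varphi_0$. It is therefore a local diffeomorphism at $z_0$. In particular, $\Omega$ is open.

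**Step 1: The score is a continuous function of the state.** Let $\theta_n$ be arbitrary types with states $(\varphi_n,p_n,U_n)\to z_0$. We show that $m_{\theta_n}(\varphi_n)\to m_{\theta_0}(\varphi_0)$.

Fix $\rho_1$ slightly below $\rho_0$, and set $B_\varepsilon=\theta(p_0+\varepsilon,U_0+\varepsilon,D_0,\rho_1)$. By (1), the price and utility of $B_0$ have smaller slopes at $\varphi_0$ than those of $\theta_0$. For small $\tau>0$, both are thus strictly below those of $\theta_0$ at $\varphi_0+\tau$ and strictly above them at $\varphi_0-\tau$.

Choose $\varepsilon>0$ so small that the first comparison still holds for $B_\varepsilon$ and the second for $B_{-\varepsilon}$. For large $n$, we have $|\varphi_n-\varphi_0|<\tau$, and $(p_n,U_n)$ lies strictly between the values of $B_{-\varepsilon}$ and $B_\varepsilon$ at $\varphi_n$. Using (5) and the monotonicity of each score,
$$m_{\theta_n}(\varphi_n)\le m_{B_\varepsilon}(\varphi_n)\le m_{B_\varepsilon}(\varphi_0+\tau)\le m_{\theta_0}(\varphi_0+\tau),$$
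$$m_{\theta_n}(\varphi_n)\ge m_{B_{-\varepsilon}}(\varphi_n)\ge m_{B_{-\varepsilon}}(\varphi_0-\tau)\ge m_{\theta_0}(\varphi_0-\tau).$$

Letting $\tau\to0$ proves the claim. Constant sequences show that types with the same state have the same score. Thus $m_\theta(\varphi)=H(\varphi,p_\theta(\varphi),U_\theta(\varphi))$ for a continuous function $H$ on $\Omega$. By (5) and continuity, $H$ is nondecreasing in $p$ and in $U$.

**Step 2: $H$ has locally integrable weak derivatives.** Let $Z_{D,\rho}$ be the image of $\partial_\varphi$ under $\Psi_{D,\rho}$. This smooth vector field has first component one, and it equals $(1,\rho,D\rho)$ at $z_0$. Let $G_{D,\rho}(z)>0$ be the value of $\dot m$ at $z$ for the member of this family that passes through $z$.

The function $H\circ\Psi_{D,\rho}$ is continuous, and it is $C^1$ and increasing in $\varphi$. Its $\varphi$-derivative is Borel measurable. The integral of that derivative along each segment is bounded by the local oscillation of $H$, so it is locally integrable by Tonelli's theorem. Integration by parts along the segments shows that it is the distributional derivative. Hence $Z_{D,\rho}H=G_{D,\rho}\in L^1_{\rm loc}$ in distributions.

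Let $Z_1,Z_2,Z_3$ correspond to $(D_0,\rho_1)$, $(D_0,\rho_0)$, and $(D_1,\rho_0)$, where $D_1\ne D_0$ is close to $D_0$. Let $G_1,G_2,G_3$ be the associated functions. The three fields are linearly independent at $z_0$. It follows that $H\in W^{1,1}$ on a small box around $z_0$, and $G_k=Z_k\cdot\nabla H$ almost everywhere there.

On a small enough box, $Z_2-Z_1$ has first component zero and its other two components positive. Since $H_p,H_U\ge0$,
$$G_2>G_1\quad\text{almost everywhere on }\{H_p>0\}. \tag{6}$$

**Step 3: $H$ is locally independent of $p$.** Suppose $\{H_p>0\}$ has positive measure in the box. By (6), there are positive rationals $r_1<r_2$ and $\sigma$ such that
$$E=\{z:\ H_p>0,\ \ G_1<r_1,\ \ G_2>r_2,\ \ \sigma<\varphi-p<\sigma r_2/r_1\}$$
has positive measure. We use two standard facts.

- A continuous $W^{1,1}$ function is absolutely continuous on almost every line parallel to a given axis, with derivative equal almost everywhere to its weak derivative (Evans and Gariepy 1992, Section 4.9).
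- A nondecreasing absolutely continuous function $g$ maps a measurable set $S$ to a measurable set of measure $\int_Sg'$.

By Fubini's theorem, there is a value $\varphi$ such that, for uncountably many $U$, the function $H(\varphi,\cdot,U)$ is absolutely continuous with derivative $H_p$, and the section $E_U=\{p:(\varphi,p,U)\in E\}$ has positive measure. Each image $H(\varphi,E_U,U)$ then has positive measure.

Uncountably many subsets of $\mathbb R$ with positive measure cannot be pairwise disjoint. So there are states $z_A,z_B\in E$ with the same $\varphi$, with $H(z_A)=H(z_B)$, and with $U_A<U_B$.

Let $A$ be the member of family 2 through $z_A$, and let $B$ be the member of family 1 through $z_B$. Then $m_A=m_B$ and $\dot m_A>r_2>r_1>\dot m_B$. Since $h=\varphi-p$, we also have
$$h_A\dot m_A>\sigma r_2>h_Br_1>h_B\dot m_B.$$
Test (S) yields a regressive market, a contradiction. Hence $H_p=0$ almost everywhere, and the continuous function $H$ is independent of $p$ on the box.

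**Step 4: From local to global.** Rescaling a cost by $s$ multiplies $D$ and $U$ by $s$ and leaves $p$ and $\varphi$ unchanged. Capacity can be chosen freely. For each $(\varphi,U)\in(0,\infty)^2$, the section $\{p:(\varphi,p,U)\in\Omega\}$ therefore equals
$$\{p_C(\varphi):C\in\mathcal C,\ C'(0)<\varphi\}.$$
By (R1), this set of costs is nonempty and convex, and $p_C(\varphi)$ is continuous along its segments. The section is thus a nonempty interval. By Step 3, $H$ is constant on it. So $H=F(\varphi,U)$, where $F$ is continuous on $(0,\infty)^2$ and nondecreasing in $U$. ∎

### A.3 Proof of Theorem 2

**(a) Sufficiency.** Let $u=\min_iU_i^*$, so that $\min_iM_i^*=F(\lambda,u)$. Suppose $U_k<u$ at an interior $\alpha$-fair outcome. Then $\varphi_k<\lambda$. For $\varphi$ slightly above $\varphi_k$,
$$M_k<m_k(\varphi)=F(\varphi,U_k(\varphi))\le F(\lambda,u),$$
which contradicts Lemma 1(b).

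**(a) Necessity.** A safe metric has no regressive market, so it is utility-based by Theorem 1. Suppose $F(\varphi_1,u)>b:=F(\varphi_2,u)$ for some $\varphi_1<\varphi_2$. By (R1) and (R2), there are types $A$ and $B$, interior at $\varphi_2$, with $C_A'(0)=0$ and $U_A(\varphi_1)=U_B(\varphi_2)=u$.

Take one consumer of type $A$ and $n$ of type $B$, with $\pi=\varphi_2$, $D_{\mathrm s}=\infty$, and $\alpha=1$. The profit-only minimum utility is $u$. Lowering only $A$'s score to $b$ is feasible and loses an amount of profit that does not depend on $n$. In any optimum, some copy of $B$ therefore yields within $O(1/n)$ of its maximal profit. Hence the common score tends to $b$ as $n\to\infty$.

Since $0<b<m_A(\varphi_1)$, for large $n$ the outcome is interior and has $U_A<u$. This contradicts safety.

**(b)** Suppose an outcome-based metric is safe, and take $F$ from (a). Given $(\varphi,U)$, choose an interior type with these values at some energy $D_0$. Add $t\chi(D)(D-D_0)^2$ to its cost, with $\chi$ as in Lemma 4. For small $t$, this preserves $(p,D,U,\bar D,x)$ at $D_0$ and changes $\varphi$ by $2tD_0$.

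So $F(\cdot,U)$ is locally constant, and hence constant. Thus $F=f(U)$, and $f$ is strictly increasing because each score is. The converse follows from (a).

**(c)** Suppose $\ell=\min_iU_i<\min_iU_i^*$. Every consumer $j$ with utility $\ell$ has $D_j<D_j^*$. If the quota is slack, raising all these utilities to $\ell+\varepsilon$ is feasible and increases profit.

Otherwise, some $i$ has $D_i>D_i^*$, and so $U_i>\ell$. If $p_i>C_i'(\bar D_i)$, lowering $p_i$ slightly is feasible and increases profit. If not, move a little energy from $i$ to a consumer $j$ with utility $\ell$, pricing both at marginal cost. Their utilities approach each other, and profit rises because $\varphi_i>\lambda>\varphi_j$. Each case contradicts optimality. ∎

### A.4 Proof of Theorem 3

Suppose first that the metric has a regressive market. Part (a) holds there by definition. For small $\alpha$, concavity bounds the change in $\sum_if_j(U_i)$ above by
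$$-f_j'(U_A^*)(U_A^*-U_A)+f_j'(U_B^*)(U_B-U_B^*).$$
This is negative, because $f_j'(U_A^*)\ge f_j'(U_B^*)>0$ and the loss exceeds the gain.

Otherwise, the metric is utility-based by Theorem 1. As it is not vacuous, $F(\pi,\cdot)$ is nonconstant for some $\pi$. By continuity and monotonicity, there is a $u$ with $F(\pi,u')>F(\pi,u)=:b$ for all $u'>u$. By Lemma 4, we can choose types $A$ and $B$ that have utility $u$ at $\varphi=\pi$ and satisfy $h_A>h_B$ there.

Let $A_s$ be the type $A$ with cost and capacity rescaled by $s>1$. Consider the market $(A_s,B)$ with wholesale price $\pi$ and a tight quota. Its gap $\Delta=F(\pi,su)-b$ is positive and tends to zero as $s\downarrow1$. For each small fixed $\tau>0$,
$$m_{A_s}(\pi-\tau)=F\big(\pi-\tau,sU_A(\pi-\tau)\big)\to m_A(\pi-\tau)<b<m_B(\pi+\tau).$$

By Lemma 2, all $\alpha$-fair outcomes are therefore interior for $s$ near one. Their marginal expenditures tend to $\pi$, uniformly in $\alpha$. For any $f\in C^1$ with $f'>0$, the same lemma bounds the change in $\sum_if(U_i)$ above by
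$$\big[f'(u)(h_B-h_A)+o(1)\big]\,|\delta D_A|,$$
which is negative for $s$ near one. Choose one $s$ that works for $f_1,\dots,f_k$ and for $f(U)=U$. Profit also falls, so both (a) and (b) hold.

The final statement follows by taking $f_1(U)=U$ and $f_2(U)=\log U$, since a vacuous metric changes no outcome. ∎

### A.5 Proof of Theorem 4

**(a)** By Lemma 1(a), there is a $\mu>0$ that is at least every winner's score and at most every loser's score. Under price fairness, concavity at the fair outcome gives
$$W_{\rm SW}-W_{\rm SW}^*\ge\sum_i(\pi-p_i)\,\delta D_i\ge(\pi-\mu)\sum_i\delta D_i=0.$$
Profit does not rise, so total utility does not fall.

On $\mathcal Q_{1/2}$, let $\gamma=DC'''/C''\in(-\frac12,\frac12)$ and $\psi=U/h$. Since $d\log h/d\log D=1+\gamma>\frac12$, we have $U=\int_0^Dh\le\frac23Dh$. Hence $\psi\to0$ as $D\to0$, and
$$\frac{d\psi}{dD}=1-(1+\gamma)\frac{U}{Dh}>0.$$
So $\psi$, taken as a function of the energy provided, is a metric. Moreover, $\log U$ is concave in $D$ with derivative $1/\psi$. Under this metric,
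$$W_{\rm CNW}-W_{\rm CNW}^*\ge\sum_i\frac{\delta D_i}{\psi_i}\ge\frac1\mu\sum_i\delta D_i=0.$$

**(b)** We first record two estimates. We have $\rho=1/(2+\gamma)\in(\frac25,\frac23)$, $\dot h=1-\rho$, and $h=0$ at $\varphi=0$. Hence
$$\frac53<\frac{\varphi}{h}<3,\qquad \frac5{12}\varphi^4<m(\varphi)<\frac34\varphi^4. \tag{7}$$
In particular, (4) defines a metric. It is not vacuous, because types with different $h$ at some $\varphi$ have different $\dot m$ there.

Next, $D\,d\gamma/dD=\gamma-\gamma^2+D^2C''''/C''$ has absolute value at most $\frac54$. It follows that $|d\log\rho/d\log D|\le\frac56$. Also, $0<d\log D/d\log\varphi=\rho\varphi/h<2$. Since $\dot U=D\rho$, we get $d\log\dot U/d\log\varphi<\frac{11}3<4$. Therefore
$$g_i(\varphi):=\dot U_i(\varphi)/\varphi^4\quad\text{is strictly decreasing.}$$

Now let $\Delta>0$. A small common shift of all scores is feasible in both directions, and $\dot D_i/\dot m_i=g_i$. Optimality gives
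$$\sum_i(\varphi_i-\pi)\,g_i(\varphi_i)=0. \tag{8}$$
The outcome differs from the profit-only one, so by (8) there is both a winner and a loser. By Lemma 1(a) and (7), every winner satisfies $(\pi/\varphi_i)^4>5/9$.

Let $W_i(s)=\pi D_i(s)-C_i(D_i(s))$ and $y=\pi/s$. Then
$$\dot W_i(s)=\Big(1+\frac{s}{h_i(s)}(y-1)\Big)\dot U_i(s).$$
We use the factorization $y^4-(3y-2)=(y-1)(y^3+y^2+y-2)$. Its second factor is positive when $y^4>5/9$, because then $y^3+y^2+y\ge3y^2>\sqrt5$.

For a loser and $s\in(\varphi_i,\pi)$, we have $y>1$, so
$$\dot W_i(s)\le(3y-2)\dot U_i(s)\le\pi^4g_i(s)<\pi^4g_i(\varphi_i).$$
For a winner and $s\in(\pi,\varphi_i)$, we have $5/9<y^4<1$, so
$$\dot W_i(s)\ge(3y-2)\dot U_i(s)\ge\pi^4g_i(s)>\pi^4g_i(\varphi_i).$$

In both cases, integration gives $W_i(\varphi_i)-W_i(\pi)>\pi^4(\varphi_i-\pi)g_i(\varphi_i)$. Summing over consumers and using (8) shows that $W_{\rm SW}>W_{\rm SW}^*$. Profit falls, so total utility rises strictly as well. ∎
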